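\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm}
\usepackage[round]{natbib}

\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\cL}{\mathcal{L}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cM}{\mathcal{M}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\eps}{\varepsilon}
\newcommand{\eqd}{\overset{d}{=}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\diag}{diag}
\DeclareMathOperator{\Var}{Var}

\title{A Short Proof of Identifiability in\\ Unpaired Multi-Domain Causal Representation Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Unpaired multi-domain data reveal the distribution of each domain, but not which observations belong together. Sturma, Squires, Drton and Uhler showed that, in a linear model with distinct and non-symmetric error distributions, such data still determine the joint distribution. Their proof invokes the uniqueness theorem of independent component analysis, and with it the characterization theory of the Gaussian law. We give a short proof under the same hypotheses that uses only two textbook facts about characteristic functions. The triangle inequality shows that a suitable distance to the Gaussian strictly decreases when independent sources are mixed. Since each of two competing representations is a mixture of the other, no mixing can take place. We also shorten the proof that the shared causal graph is identifiable.
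\end{abstract}

\section{Introduction}

Many systems are measured in several ways, although no single unit can be measured twice. A cell that has been sequenced, for instance, is no longer available for imaging. One then knows the distribution of each measurement and would like to know how the measurements depend on each other. This can be possible when they are driven by common latent causes.

\citet{sturma} made this precise for linear models. Each domain $e$ observes a linear image $X^e$ of latent variables, of which some are common to all domains and the others are private to $e$. Their main theorem (Theorem~3.1 there) says that the separate laws of $X^1,\dots,X^m$ determine the number of shared variables, the overall mixing matrix and the error distributions, up to order and sign. A second theorem (Theorem~4.4 there) recovers the causal graph on the shared variables. This note makes two contributions:
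\begin{enumerate}
\item We prove the main theorem at full strength without quoting any result on independent component analysis (ICA) or any characterization of the Gaussian law.
\item We prove the second theorem without the Lindstr\"om--Gessel--Viennot lemma.
\end{enumerate}

The difficulty in the main theorem lies within a single domain. One has to show that an orthogonal matrix which maps independent non-Gaussian variables to independent variables is a signed permutation, and neither densities nor third moments are available. We compare a characteristic function $\varphi$ with the Gaussian one $\gamma$ of the same variance through the maximum of $|\varphi(t)-\gamma(t)|/t^2$. For a sum of two independent variables,
\[
\varphi_1\varphi_2-\gamma_1\gamma_2=\gamma_2\,(\varphi_1-\gamma_1)+\varphi_1\,(\varphi_2-\gamma_2).
\]
So the maximum is subadditive, and it is \emph{strictly} subadditive because $\gamma_2(t)<1$ for $t\neq0$. This is the only estimate in the proof.

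After reviewing related work, we describe the model in Section~\ref{sec:setup}. Section~\ref{sec:joint} states the main theorem and the two lemmas behind it, and Section~\ref{sec:graph} treats the causal graph. Complete proofs are in Appendix~\ref{sec:proofs}.

\medskip\noindent\textbf{Identifiability of Linear ICA.}
\citet{comon} derived identifiability from the Darmois--Skitovich theorem. \citet{sturma} use the version of \citet{eriksson}, which builds on \citet{kagan}. Written out in full, as by \citet{forre}, this route passes through logarithms of characteristic functions, a finite-difference argument and Marcinkiewicz's theorem. A shorter route uses that the Hessian of the logarithm of a product is diagonal \citep{lin,theis,hyvarinen}. Applied to densities, it needs smoothness that the main theorem does not assume. Applied to characteristic functions, it is general enough. In that form one takes a complex logarithm near the origin, differentiates twice and compares Hessians. One must then show, by moments or analytic continuation, that a characteristic function which is Gaussian near the origin is Gaussian everywhere. Our proof has none of these steps.

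\medskip\noindent\textbf{Subadditive Contrasts.}
The principle that mixtures are closer to Gaussian than their sources goes back to \citet{donoho} and \citet{huber}, and summing a contrast over the rows of an orthogonal matrix is a standard device in ICA \citep{comon}. Closest to our argument are \citet{laplante} and \citet{jha}, who use the squared Wasserstein distance to the Gaussian; see also \citet{tanaka} and \citet{johnson}. We follow the same plan with another distance. In the Wasserstein case the work lies in excluding equality, for which \citet{laplante} use existence and uniqueness of optimal transport maps. For our distance, the line that proves the inequality also proves its strictness.

\medskip\noindent\textbf{Fourier Metrics.}
The distance we use comes from kinetic theory \citep{gabetta,carlen} and was applied to the central limit theorem by \citet{goudon}. Its behavior under scaling and convolution is well known in that literature, and we claim no novelty for Lemma~\ref{lem:subadditive} by itself. We are not aware of an earlier use of it to prove identifiability.

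\medskip\noindent\textbf{Notation.}
Put $[n]=\{1,\dots,n\}$. The submatrix of $M$ with rows $Y$ and columns $Y'$ is $M_{Y,Y'}$, and $M_{Y'}$ keeps all rows. The set of $p\times p$ signed permutation matrices is $SP(p)$, and $Q_\sigma$ denotes such a matrix with its nonzero entries in the positions $(i,\sigma(i))$. If a random vector $\eps$ has law $P$, then $P_i$, $-P_i$, $P_S$ and $M\#P$ are the laws of $\eps_i$, $-\eps_i$, $(\eps_i)_{i\in S}$ and $M\eps$. Equality in law is written $\eqd$. A random vector, or its law, is \emph{standardized} if its coordinates are independent with mean zero and variance one.

\section{Setup}\label{sec:setup}

We use the model of \citet{sturma}. The latent nodes $\cH=[h]$ are divided into consecutive blocks $\cL=[\ell],I_1,\dots,I_m$. Nodes in $\cL$ are \emph{shared}, and nodes in $I_e$ are \emph{specific} to domain $e$. The observed nodes $V$ are divided into blocks $V_1,\dots,V_m$. Put $S_e=\cL\cup I_e$ and $s_e=|S_e|$.

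\begin{definition}
An \emph{$m$-domain graph} $\cG_m$ is a directed acyclic graph on $\cH\cup V$ in which observed nodes have no children, the set of parents of $V_e$ is $S_e$, and every edge between latent nodes stays within one block.
\end{definition}

Call $A\in\mathbb{R}^{\cH\times\cH}$ and $G\in\mathbb{R}^{V\times\cH}$ \emph{admissible} if their $(i,j)$ entries vanish whenever $j\to i$ is not an edge. The latent variables solve $Z=AZ+\eps$, and the observed variables are $X=GZ$.

\begin{definition}
The model $\cM(\cG_m)$ consists of the laws $P_X=B\#P$, where $B=G(I-A)^{-1}$ for admissible $A$ and $G$, and $P$ is a product of $h$ mean-zero laws. The pair $(B,P)$ is called a \emph{representation} of $P_X$.
\end{definition}

The data are the laws $P_{X^e}$ of the subvectors $X^e=X_{V_e}$. Since $A$ is block diagonal, so is $(I-A)^{-1}$. Hence the rows $V_e$ of $B$ vanish outside the columns $S_e$, and
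\begin{equation}\label{eq:marginal}
P_{X^e}=B^e\#P_{S_e},\qquad\text{where}\quad B^e:=B_{V_e,S_e}=G_{V_e,S_e}(I-A_{S_e,S_e})^{-1}.
\end{equation}

\section{Joint Distribution}\label{sec:joint}

The hypotheses are those of \citet{sturma}.
\begin{enumerate}
\item[(C1)] (Different error distributions.) Each $P_i$ has variance one, and the $2h$ laws $\pm P_i$, $i\in\cH$, are distinct.
\item[(C2)] (Full rank of mixing.) Each $G_{V_e,S_e}$ has rank $s_e$.
\end{enumerate}
In particular $P_i\neq-P_i$, so no $P_i$ is Gaussian. Algorithm~\ref{alg:joint} restates their recovery procedure. Where they ask that two laws be at distance zero, we simply say that the laws are equal. Let $\Pi$ be the set of matrices $\diag(\Psi_\cL,\Psi_{I_1},\dots,\Psi_{I_m})$ with $\Psi_\cL\in SP(\ell)$ and $\Psi_{I_e}\in SP(|I_e|)$.

\begin{algorithm}[tb]
\caption{Recovering the joint distribution from $P_{X^1},\dots,P_{X^m}$ \citep{sturma}}\label{alg:joint}
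\begin{enumerate}
\item \underline{Linear ICA:} For each $e$, write $P_{X^e}=\widehat B^e\#P^e$ with $P^e$ standardized and of the least possible dimension $\widehat s_e$.
\item \underline{Matching:} Choose $Q^e\in SP(\widehat s_e)$, $e\in[m]$, and $\widehat\ell$ such that, for each $k\le\widehat\ell$, the $k$-th marginal of $(Q^e)^\top\#P^e$ is the same for all $e$. Make the choice so that $\widehat\ell$ is as large as possible.
\item \underline{Construction:} Split $\widehat B^eQ^e=(C^e\mid F^e)$ after column $\widehat\ell$, and put
\[
\widehat B=\left(\begin{array}{c|ccc}C^1&F^1&&\\ \vdots&&\ddots&\\ C^m&&&F^m\end{array}\right).
\]
Let $\widehat P$ be the product of the $\widehat\ell$ matched marginals, followed by the remaining marginals of $(Q^e)^\top\#P^e$ for $e=1,\dots,m$. Return $(\widehat\ell,\widehat B,\widehat P)$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem 3.1]{sturma}}]\label{thm:main}
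Let $m\ge2$, and let $P_X\in\cM(\cG_m)$ have a representation $(B,P)$ satisfying (C1) and (C2). Then every output of Algorithm~\ref{alg:joint} satisfies
\[
\widehat\ell=\ell,\qquad\widehat B=B\Psi,\qquad\widehat P=\Psi^\top\#P
\]
for some $\Psi\in\Pi$. In particular, $\widehat B\#\widehat P=P_X$.
\end{theorem}

We now introduce the distance used in the proof. For a real random variable $\xi$ with mean zero and finite variance, let
\[
\varphi_\xi(t)=\mathbb{E}\exp(\mathrm{i}t\xi),\qquad\gamma_\xi(t)=\exp\bigl(-\Var(\xi)\,t^2/2\bigr).
\]
The two facts we quote are that $\varphi_\xi$ determines the law of $\xi$, and that $\varphi_\xi(t)=1-\Var(\xi)\,t^2/2+o(t^2)$ as $t\to0$ \citep[Section 26]{billingsley}. Define
\begin{equation}\label{eq:delta}
\delta(\xi)=\max_{t\neq0}\frac{|\varphi_\xi(t)-\gamma_\xi(t)|}{t^2}.
\end{equation}
The quotient is continuous, is at most $2/t^2$, and tends to zero as $t\to0$ by the second fact. So the maximum exists. By the first fact, $\delta(\xi)>0$ unless $\xi$ is Gaussian. Rescaling $t$ gives $\delta(c\xi)=c^2\delta(\xi)$ for $c\in\mathbb{R}$.

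\begin{lemma}\label{lem:subadditive}
Let $\xi$ and $\zeta$ be independent, with mean zero and finite variance. Then $\delta(\xi+\zeta)\le\delta(\xi)+\delta(\zeta)$. The inequality is strict if $\delta(\xi)>0$ and $\Var(\zeta)>0$.
\end{lemma}

Applying this inequality in both directions between two representations gives the classical uniqueness statement of ICA.

\begin{lemma}\label{lem:ica}
Let $\eps\in\mathbb{R}^s$ and $\eta\in\mathbb{R}^r$ be standardized random vectors with $r\le s$, and let at most one $\eps_i$ be Gaussian. If $M\eps\eqd N\eta$ for matrices $M$ and $N$ with $\rank M=s$, then $r=s$, and there is $U\in SP(s)$ with $N=MU$ and $\eta\eqd U^\top\eps$.
\end{lemma}

Theorem~\ref{thm:main} then follows by the matching idea of \citet{sturma}: under (C1), the law of a recovered source reveals both its node and its sign.

\begin{remark}
Non-symmetry may suggest a quick proof through third cumulants, but this would give a weaker theorem. A non-symmetric law can have zero skewness. Condition (C1) also admits the law with mass proportional to $n^{-4}$ at $n=1,2,\dots$, after centering and scaling, and this law has neither a third moment nor a density.
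\end{remark}

\section{Identifiability of the Causal Graph}\label{sec:graph}

Theorem~\ref{thm:main} delivers the shared columns $\widehat B_\cL=B_\cL\Psi_\cL$. Algorithm~\ref{alg:graph} uses them to recover the subgraph $\cG_\cL$ induced on $\cL$. Label $\cL$ so that edges point from smaller to larger nodes. Let $\cS(\cG_\cL)$ be the set of permutations $\sigma$ with $\sigma(j)<\sigma(k)$ for every edge $j\to k$ of $\cG_\cL$. An observed node is a \emph{partial pure child} of $k\in\cL$ if $k$ is its only shared parent. The conditions are again those of \citet{sturma}.
\begin{enumerate}
\item[(C3)] (Two partial pure children.) Every shared node has at least two partial pure children.
\item[(C4)] (Rank faithfulness.) If $B'=G'(I-A')^{-1}$ with $A'$ and $G'$ admissible, then $\rank B_{Y,Y'}\ge\rank B'_{Y,Y'}$ for all $Y\subseteq V$ and $Y'\subseteq\cL$.
\end{enumerate}

\begin{algorithm}[tb]
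\caption{Recovering the shared graph from $B^*\in\mathbb{R}^{V\times\cL}$ \citep{sturma}}\label{alg:graph}
\begin{enumerate}
\item Discard the zero rows of $B^*$.
\item Choose pairs of rows $i_k\neq j_k$, $k\in\cL$, with $\rank B^*_{\{i_k,j_k\},\cL}=1$ for all $k$ and $\rank B^*_{\{i_k,i_q\},\cL}=2$ for all $k\neq q$. Put $J=\{i_1,\dots,i_\ell\}$.
\item Choose permutation matrices $R_1,R_2$ that make $R_1B^*_{J,\cL}R_2$ lower triangular.
\item Choose a diagonal sign matrix $D$ such that $W=R_1B^*_{J,\cL}R_2D$ has a positive diagonal.
\item Rescale the rows of $W$ to obtain $W'$ with unit diagonal. Return $\widehat A=I-(W')^{-1}$.
\end{enumerate}
\end{algorithm}

\begin{theorem}[{\citealp[Theorem 4.4]{sturma}}]\label{thm:graph}
Assume (C3) and (C4), and let $B^*=B_\cL\Psi_\cL$ with $\Psi_\cL\in SP(\ell)$. Then Algorithm~\ref{alg:graph} returns $\widehat A=Q_\sigma^\top A_{\cL,\cL}Q_\sigma$ for some $Q_\sigma\in SP(\ell)$ with $\sigma\in\cS(\cG_\cL)$. If $G_{vk}>0$ for every $k\in\cL$ and every partial pure child $v$ of $k$, then $Q_\sigma$ can be taken to be a permutation matrix.
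\end{theorem}

The original proof computes generic ranks through vertex cuts and the Lindstr\"om--Gessel--Viennot lemma. It is enough to apply (C4) to parameters $(A',G')$ with at most two nonzero entries.

\begin{remark}
The last clause of the original statement says ``pure child''. Its proof, and the paragraph that follows it, use partial pure children, and we have stated it accordingly.
\end{remark}

\section{Discussion}

Identifiability from unpaired domains reduces to the bound $\gamma_\zeta(t)<1$, a sum over the rows and columns of an orthogonal matrix, and a comparison of labels. The proof can be this short because it uses two hypotheses that Theorem~\ref{thm:main} already makes. Finite variances make the maximum in \eqref{eq:delta} exist and, together with full column rank, make the change of representation orthogonal. The classical theory also treats infinite variances and models with more sources than observed variables. Our argument does not cover those cases, and the theorem does not involve them.

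{\small
\begin{thebibliography}{99}

\bibitem[Billingsley(1995)]{billingsley}
Billingsley, P. (1995). \emph{Probability and Measure}. Wiley, third edition.

\bibitem[Carlen et~al.(1999)]{carlen}
Carlen, E.~A., Gabetta, E., and Toscani, G. (1999). Propagation of smoothness and the rate of exponential convergence to equilibrium for a spatially homogeneous Maxwellian gas. \emph{Comm. Math. Phys.}, 199:521--546.

\bibitem[Comon(1994)]{comon}
Comon, P. (1994). Independent component analysis, a new concept? \emph{Signal Processing}, 36:287--314.

\bibitem[Donoho(1981)]{donoho}
Donoho, D. (1981). On minimum entropy deconvolution. In \emph{Applied Time Series Analysis II}, pages 565--608. Academic Press.

\bibitem[Eriksson and Koivunen(2004)]{eriksson}
Eriksson, J. and Koivunen, V. (2004). Identifiability, separability, and uniqueness of linear ICA models. \emph{IEEE Signal Process. Lett.}, 11:601--604.

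\bibitem[Forr\'e(2026)]{forre}
Forr\'e, P. (2026). Foundations of independent component analysis. arXiv:2608.13229.

\bibitem[Gabetta et~al.(1995)]{gabetta}
Gabetta, E., Toscani, G., and Wennberg, B. (1995). Metrics for probability distributions and the trend to equilibrium for solutions of the Boltzmann equation. \emph{J. Stat. Phys.}, 81:901--934.

\bibitem[Goudon et~al.(2002)]{goudon}
Goudon, T., Junca, S., and Toscani, G. (2002). Fourier-based distances and Berry--Esseen like inequalities for smooth densities. \emph{Monatsh. Math.}, 135:115--136.

\bibitem[Huber(1985)]{huber}
Huber, P.~J. (1985). Projection pursuit. \emph{Ann. Statist.}, 13:435--475.

\bibitem[Hyv\"arinen et~al.(2023)]{hyvarinen}
Hyv\"arinen, A., Khemakhem, I., and Monti, R. (2023). Identifiability of latent-variable and structural-equation models: from linear to nonlinear. arXiv:2302.02672.

\bibitem[Jha et~al.(2026)]{jha}
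Jha, A., Besserve, M., and Buchholz, S. (2026). Linear independent component analysis via optimal transport. arXiv:2607.14081.

\bibitem[Johnson and Samworth(2005)]{johnson}
Johnson, O. and Samworth, R. (2005). Central limit theorem and convergence to stable laws in Mallows distance. \emph{Bernoulli}, 11:829--845.

\bibitem[Kagan et~al.(1973)]{kagan}
Kagan, A.~M., Linnik, Yu.~V., and Rao, C.~R. (1973). \emph{Characterization Problems in Mathematical Statistics}. Wiley.

\bibitem[Laplante et~al.(2026)]{laplante}
Laplante, F., Ambroise, C., and Humbert, P. (2026). Contrast-free ICA and causal inference via Wasserstein distances to the Gaussian. arXiv:2607.12832.

\bibitem[Lin(1997)]{lin}
Lin, J.~K. (1997). Factorizing multivariate function classes. In \emph{Advances in Neural Information Processing Systems 10}.

\bibitem[Sturma et~al.(2023)]{sturma}
Sturma, N., Squires, C., Drton, M., and Uhler, C. (2023). Unpaired multi-domain causal representation learning. In \emph{Advances in Neural Information Processing Systems 36}. arXiv:2302.00993.

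\bibitem[Tanaka(1973)]{tanaka}
Tanaka, H. (1973). An inequality for a functional of probability distributions and its application to Kac's one-dimensional model of a Maxwellian gas. \emph{Z. Wahrsch. Verw. Gebiete}, 27:47--52.

\bibitem[Theis(2004)]{theis}
Theis, F.~J. (2004). A new concept for separability problems in blind source separation. \emph{Neural Comput.}, 16:1827--1850.

\end{thebibliography}
}

\appendix

\section{Proofs}\label{sec:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:subadditive}]
By independence,
\[
\varphi_{\xi+\zeta}-\gamma_{\xi+\zeta}
=\varphi_\xi\varphi_\zeta-\gamma_\xi\gamma_\zeta
=\gamma_\zeta\,(\varphi_\xi-\gamma_\xi)+\varphi_\xi\,(\varphi_\zeta-\gamma_\zeta).
\]
Evaluate this at a point $t\neq0$ where the maximum defining $\delta(\xi+\zeta)$ is attained, and divide by $t^2$. Since $|\varphi_\xi|\le1$, we get
\[
\delta(\xi+\zeta)\le\gamma_\zeta(t)\,\delta(\xi)+\delta(\zeta).
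\]
Here $\gamma_\zeta(t)\le1$, and $\gamma_\zeta(t)<1$ if $\Var(\zeta)>0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ica}]
Comparing covariances gives $MM^\top=NN^\top$. So $M$ and $N$ have the same column space, of dimension $s$. Hence $r=s$ and $N=MU$ for a square matrix $U$. As $M$ has a left inverse, we may cancel it in $MM^\top=MUU^\top M^\top$ and in $M\eps\eqd MU\eta$. Thus $U$ is orthogonal, $\eps\eqd U\eta$ and $\eta\eqd U^\top\eps$. Repeated use of Lemma~\ref{lem:subadditive} gives
\begin{equation}\label{eq:two-ways}
\delta(\eta_j)\le\sum_iU_{ij}^2\,\delta(\eps_i)
\qquad\text{and}\qquad
\delta(\eps_i)\le\sum_jU_{ij}^2\,\delta(\eta_j).
\end{equation}
The rows and columns of $U$ are unit vectors, so summing yields
\[
\sum_j\delta(\eta_j)\le\sum_i\delta(\eps_i)\le\sum_j\delta(\eta_j).
\]
Therefore every inequality in \eqref{eq:two-ways} is an equality.

Suppose that column $j$ of $U$ has at least two nonzero entries. One of them, say $U_{kj}$, belongs to a non-Gaussian $\eps_k$. Then Lemma~\ref{lem:subadditive}, with $\xi=U_{kj}\eps_k$ and $\zeta=\sum_{i\neq k}U_{ij}\eps_i$, makes the first inequality in \eqref{eq:two-ways} strict, a contradiction. So each column of the orthogonal matrix $U$ has a single nonzero entry, that is, $U\in SP(s)$.
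\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:marginal}, Step~1 can be carried out and gives $\widehat s_e\le s_e$. The matrix $B^e$ has rank $s_e$ by (C2), and no $P_i$ is Gaussian by (C1). Lemma~\ref{lem:ica} therefore gives $\widehat s_e=s_e$, $\widehat B^e=B^eU^e$ and $P^e=(U^e)^\top\#P_{S_e}$ with $U^e\in SP(s_e)$. Choosing $Q^e$ in Step~2 amounts to choosing $\Phi^e=U^eQ^e\in SP(s_e)$, and
\begin{equation}\label{eq:phi}
\widehat B^eQ^e=B^e\Phi^e,\qquad(Q^e)^\top\#P^e=(\Phi^e)^\top\#P_{S_e}.
\end{equation}

Index the rows of $\Phi^e$ by $S_e$. If column $k$ has its entry $\pm1$ in row $i$, then the $k$-th marginal in \eqref{eq:phi} is $\pm P_i$. By (C1), position $k$ is thus matched exactly when this node $i$ and this sign are the same in all domains. In that case $i\in S_1\cap S_2=\cL$. Different positions use different nodes, so at most $\ell$ positions are matched. The choice $\Phi^e=I$ matches the first $\ell$, and hence $\widehat\ell=\ell$.

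For any maximizing choice, the first $\ell$ columns of $\Phi^e$ therefore use up the rows $\cL$, in the same way in every domain. This says that $\Phi^e=\diag(\Psi_\cL,\Psi_{I_e})$ with $\Psi_\cL$ independent of $e$. Inserting \eqref{eq:phi} into Step~3 gives $\widehat B=B\Psi$ and $\widehat P=\Psi^\top\#P$ for $\Psi=\diag(\Psi_\cL,\Psi_{I_1},\dots,\Psi_{I_m})$.
\end{proof}

This completes the proof of the main theorem. The remaining proof concerns only the causal graph.

\begin{proof}[Proof of Theorem~\ref{thm:graph}]
The matrix $T=(I-A_{\cL,\cL})^{-1}$ is lower triangular with unit diagonal, and $B_\cL=G_\cL T$. So any set of rows has the same rank in $B^*$, in $B_\cL$ and in $G_\cL$. Write $E_{ij}$ for a matrix whose only nonzero entry is a one in position $(i,j)$.

\emph{Steps 1 and 2.} If $v$ has no shared parent, its row in $G_\cL$ is zero. If it has a shared parent $k$, then (C4) with $A'=0$ and $G'=E_{vk}$ shows that its row is nonzero. Now let $v\neq w$ both have shared parents. If they are partial pure children of the same node, their two rows in $G_\cL$ have rank one. Otherwise there are edges $k\to v$ and $q\to w$ with distinct $k,q\in\cL$, and (C4) with $A'=0$ and $G'=E_{vk}+E_{wq}$ shows that the rank is two. Hence Step~2 is feasible by (C3), and $J$ always consists of one partial pure child $v_k$ of each $k\in\cL$. Consequently
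\[
B^*_{J,\cL}=R\Lambda T\Psi_\cL,
\]
where $R$ is a permutation matrix and $\Lambda$ is diagonal with entries $G_{v_kk}\neq0$.

\emph{Steps 3 to 5.} These steps are feasible because $\Lambda T$ is lower triangular and invertible. Put $Q=Q_\sigma=\Psi_\cL R_2D$ and $K=R_1R\Lambda Q$, so that $W=K\,Q^\top TQ$. The matrix $K$ has exactly one nonzero entry in each row and column, and $Q^\top TQ$ has unit diagonal. So $K_{ab}\neq0$ implies $W_{ab}=K_{ab}\neq0$, and hence $a\ge b$. A permutation that never increases an index is the identity, so $K$ is diagonal and equals the diagonal part of $W$. It follows that
\[
W'=Q^\top TQ\qquad\text{and}\qquad\widehat A=Q^\top A_{\cL,\cL}Q.
\]
The diagonal of $K$ is positive by Step~4. If that of $\Lambda$ is positive too, then $Q=(R_1R\Lambda)^{-1}K$ has no negative entries and is a permutation matrix.

\emph{The order.} Let $j\to k$ be an edge of $\cG_\cL$, and put $v=v_k$. The parameters $A'=E_{kj}$ and $G'=E_{vk}$ give $B'_{vj}=1$, so (C4) yields $0\neq B_{vj}=G_{vk}T_{kj}$. Thus the lower triangular matrix $W'$ has the nonzero entry $\pm T_{kj}$ in position $(\sigma(k),\sigma(j))$. This gives $\sigma(j)<\sigma(k)$, so $\sigma\in\cS(\cG_\cL)$.
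\end{proof}

\end{document}
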